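# The Accuracy Limit of Stochastic Convex Programming with Pointwise Accurate Random Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programs in $n$ variables, with inequality constraints and a compact domain, that can be accessed only through random convex models. At each fixed point, a model is within $\delta$ of the true functions with probability at least $\alpha$, and it is arbitrary otherwise. No model has to be accurate everywhere. For every fixed $\alpha\in(1/2,1)$, we prove that the best accuracy attainable with polynomially many first-order evaluations of the models is $\sqrt n\,\delta$, up to powers of $\log n$. The upper bound counts evaluations, not arithmetic operations. It improves the accuracy $n\delta$ known from approximately convex optimization. If the mean overestimation beyond $\delta$ is at most $\mu$, the limit becomes $\delta+\min\{\mu,\sqrt n\,\delta\}$, up to the same factors. For fixed $\delta$ and $\mu$ and growing $n$, the transition from nearly linear to exponential complexity lies between the accuracies $\mu/\alpha$ and $\mu/\alpha+4\delta$. Finally, suppose that each model is evaluated at only one point, that the model may depend on this point, and that no bound $\mu$ is available. Then the factor $n$ cannot be improved beyond logarithms.

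*Mathematics subject classification:* 90C15, 90C25, 90C60.

*Key words:* Stochastic convex optimization, Random models, Biased noise, Cutting planes, Oracle complexity.

## 1. Introduction

We consider the convex program

$$
\min_{x\in X_0}\ f(x)\qquad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,p. \tag{1.1}
$$

The set $X_0\subset\mathbb R^n$ is known, compact and convex, with nonempty interior. The functions $g_0:=f,g_1,\dots,g_p$ are convex on a neighborhood of $X_0$, and $|g_i|\le R$ on $X_0$ for a known $R$. We assume that (1.1) is feasible, with a solution $x^*$ and optimal value $f^*$. A point $x\in X_0$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $g_i(x)\le\varepsilon$ for all $i\ge1$.

In stochastic programming the $g_i$ cannot be computed. A method instead draws random *models* $(g_0^k,\dots,g_p^k)$, $k=1,2,\dots$, whose components we assume to be finite and convex on a neighborhood of $X_0$. An *evaluation* of a model at $x\in X_0$ returns the value and a subgradient of each component. The subgradients come from a measurable selection that is part of the model. A model may be evaluated many times.

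Wang and Zhang [15] asked whether (1.1) can be solved when the models are accurate only with a fixed probability and are otherwise arbitrary. They proposed a stochastic augmented Lagrangian method for this purpose. Their notion of accuracy requires the error bound to hold at all points simultaneously [15, Definitions 3.1 and 3.2]. The noise settings that motivate their work [15, Section 4] are bounded variance and computation failures whose probability depends on $x$. These give an error bound only at each point separately.

The difference is essential. One uniformly accurate model already determines an approximate solution, whereas every pointwise accurate model may be grossly wrong at its own minimizer. Other analyses based on fixed probabilities [1, 3, 12] require a gradient that is accurate in norm, or a model that is accurate on a whole ball.

The best bound we know for pointwise accuracy uses only function values. Medians of repeated evaluations give the values within $\delta$. For a Lipschitz objective known within $\delta$, the method of Belloni, Liang, Narayanan and Rakhlin [2] reaches accuracy $O(n\delta)$ with polynomially many values. For values with adversarial errors, Singer and Vondrák [13] proved that a loss growing with $n$ is necessary, and Risteski and Li [11] proved that the factor $n$ is optimal in general, up to logarithms.

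Subgradients do not obviously help. A subgradient of an accurate model need not be close to any subgradient of $f$. Moreover, a random cut can exclude $x^*$ with constant probability, and the points that survive most cuts do not form a convex set. The robust cutting-plane methods of [8, 10] need unbiased gradients with controlled noise, or bounded subgradients with a corruption bound that is uniform in $x$.

We show that convexity of the models reduces the loss from $n$ to $\sqrt n$, and no further. The main tool is Algorithm 1.1, which looks for a point where $h=\max\{f-t,g_1,\dots,g_p\}$ is small for a given level $t$. The distribution $Q_A$ is defined in Section 2, and the parameters are given in Section 3.

**Algorithm 1.1: Elimination by voting.**

**Require:** a level $t$ and parameters $a,K,\theta,N,T,\bar r$. Set $A=X_0$. Perform at most $\bar r$ rounds of the following steps, and report failure if none of them returns a point.

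1. Draw $N$ new models and form $H_j=\max\{g^j_0-t,g^j_1,\dots,g^j_p\}$, $j=1,\dots,N$.
2. Then draw $x_1,\dots,x_T$ independently from $Q_A$, and evaluate each model at each of these points. Write $\ell_{j,x}$ for the linearization of $H_j$ at $x$.
3. If the median of $H_1(x_1),\dots,H_N(x_1)$ is at most $(K+1)\delta$, return $x_1$.
4. Let $S_j=\{u:\ \ell_{j,x}(u)\le2\delta\text{ for }x=x_1,\dots,x_T\}$. Replace $A$ by
$$A^+=\{u\in A:\ u\in S_j\text{ for at least }aN\text{ indices }j\}.$$
5. If $\operatorname{vol}A<\frac12\theta^n\operatorname{vol}X_0$, stop and report failure.

Let $\mathcal F^{k-1}$ be the $\sigma$-algebra of everything that happens before model $k$ is drawn. We use two conditions, each required for all $k$ and all $\mathcal F^{k-1}$-measurable points $x\in X_0$.

- **(A1)** $\ \mathbb P\big(\max_{0\le i\le p}|g_i^k(x)-g_i(x)|\le\delta\ \big|\ \mathcal F^{k-1}\big)\ge\alpha$. When this event occurs, we call the model *accurate at $x$*.
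- **(A2)** $\ \mathbb E\big([g_i^k(x)-g_i(x)-\delta]_+\ \big|\ \mathcal F^{k-1}\big)\le\mu$ for $i=0,\dots,p$. The value $\mu=\infty$ is allowed, and then (A2) is void.

We do not assume independence, unbiasedness, bounds on subgradients, a Slater point or bounded multipliers. Our results for a fixed $\alpha\in(1/2,1)$ are as follows.

- Under (A1) alone, accuracy $\delta\sqrt n\,\mathrm{polylog}(n)$ is reached with a number of evaluations polynomial in $n$ and $\log(R/\delta)$ (Theorem 3.1). We do not claim a polynomial running time.
- Under (A1) and (A2), every fixed accuracy $\varepsilon>4\delta+\mu/\alpha$ is reached with a number of evaluations nearly linear in $n$ (Theorem 3.2).
- Both accuracies are essentially optimal, even for $p=0$ and independent, identically distributed models (Theorem 4.1 and Corollary 4.1).
- Under (A1) alone, a method that fixes one point before each model is drawn, and evaluates the model only there, cannot reach accuracy $n\delta/\log^2n$ with polynomially many evaluations (Theorem 4.2).

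Section 2 constructs $Q_A$. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies them to unbiased and biased noise, and Section 6 concludes.

**Notations.** We write $[s]_+=\max\{s,0\}$ and $d=n+1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letter $C$ denotes constants that depend only on $\alpha$.

## 2. The Homogeneous Form of the Convex Problem

For $0<\theta\le1$, let $Y_\theta=x^*+\theta(X_0-x^*)$. Convexity gives

$$
\operatorname{vol}Y_\theta=\theta^n\operatorname{vol}X_0,\qquad f\le f^*+2R\theta\ \text{ and }\ g_i\le 2R\theta\ \ (i\ge1)\quad\text{on }Y_\theta. \tag{2.1}
$$

The sets $A$ in Algorithm 1.1 need not be convex, so we normalize them projectively. The next proposition is a version of a result of Tyler [14] and Forster [4]. Write $\hat u=(1,u)\in\mathbb R^d$.

**Proposition 2.1.** *Let $u$ be uniform on a set $A\subset X_0$ of positive volume. There is an invertible matrix $B$ such that $v(u)=\sqrt d\,B\hat u/\|B\hat u\|$ satisfies $\mathbb E[v(u)v(u)^T]=I$.*

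*Proof.* Minimize the continuous function $\Phi(B)=\mathbb E\log\|B\hat u\|$ subject to $\det B=1$. Since $u$ has bounded density and bounded support, $\mathbb P(|\langle e,\hat u\rangle|\le s)=O(s)$ uniformly over unit vectors $e$. Hence $\mathbb E\log|\langle e,\hat u\rangle|$ is uniformly bounded below. Taking for $e$ a top right singular vector of $B$ gives $\Phi(B)\ge\log\|B\|-O(1)$, so a minimizer $B$ exists.

Differentiating $\Phi(\exp(sE)B)$ at $s=0$ gives $\mathbb E[v^TEv]=0$ for every matrix $E$ of trace zero. Thus $\mathbb E[vv^T]$ is a multiple of $I$. Its trace is $d$. □

Fix such a $B$, and consider the convex cone $\mathcal K=\{\omega B\hat x:\ \omega>0,\ x\in X_0\}$. For $z=\omega B\hat x\in\mathcal K$, write $\omega(z)=\omega$ and $x(z)=x$. The function $\omega$ extends linearly to $\mathbb R^d$. For $z\notin\mathcal K$, let $x(z)$ be an arbitrary fixed point of $X_0$.

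If $H$ is convex on $X_0$, its perspective

$$\tilde H(z)=\omega(z)H(x(z))$$

is convex and positively homogeneous on $\mathcal K$, and therefore subadditive. If $H$ is affine, then $\tilde H$ extends linearly to $\mathbb R^d$. Note that $x(v(u))=u$.

Set

$$
M=400d^2,\qquad\Lambda=\log(20M),\qquad\sigma=(32d\Lambda)^{-1/2},\qquad z_0=\mathbb E\,v(u). \tag{2.2}
$$

**Definition 2.1.** *$Q_A$ is the distribution of $x(Z)$, where $Z\sim\mathcal N(z_0,\sigma^2I)$.*

## 3. Convergence Analysis

### 3.1. Accuracy with fixed probability

Let $\alpha>1/2$ and $a=(2\alpha+1)/4$, so that $1/2<a<\alpha$. Let $m$ be the least positive integer with

$$40(m+1)\Lambda\Big(\frac{1-a}{a}\Big)^m\le1,$$

and set

$$
L=\lceil\Lambda a^{-m}\rceil,\qquad T=20m(m+1)LM,\qquad\tau=\frac{\sigma}{40m(m+1)L},\qquad K=\frac{3L}{\tau}. \tag{3.1}
$$

Since $a>1/2$, we have $m\le C\log\Lambda$. Consequently,

$$
(m+1)L(1-a)^m\le\tfrac1{20},\qquad K\le C\sqrt n\log^C(2n),\qquad T\le Cn^2\log^C(2n). \tag{3.2}
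$$

In a given round, call $x$ *regular* if at least $aN$ of the $N$ models are accurate at $x$. By (A1) and the Azuma–Hoeffding inequality, a fixed point is irregular with conditional probability at most

$$\zeta=\exp\big(-2(\alpha-a)^2N\big).$$

The same bound holds for a point drawn from $Q_A$ independently of the models.

The following lemma is the core of the paper. It says that a round either samples a good point or removes an inverse polynomial fraction of $A$. We measure the removed fraction by independent test points in a projective normalization. Similar devices are used in active learning [5, 6].

**Lemma 3.1.** *Suppose that (A1) holds with $\alpha>1/2$ and that $\zeta\le1/T$. Conditionally on the history before a round of Algorithm 1.1,*

$$
Q_A\{h\le K\delta\}+M\,\mathbb E\,\frac{\operatorname{vol}(A\setminus A^+)}{\operatorname{vol}A}\ \ge\ \frac12. \tag{3.3}
$$

*Proof.* Introduce the following random objects, independent of each other and of the round:

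- points $u_1,\dots,u_M$, each uniform on $A$;
- lists $J_1,\dots,J_L$, each consisting of $m$ independent uniform indices from $\{1,\dots,N\}$;
- a vector $Z\sim\mathcal N(z_0,\sigma^2I)$.

We will find an event of probability at least $13/20$ on which

$$
u_1,\dots,u_M\in A^+\quad\Longrightarrow\quad h(x(Z))\le K\delta. \tag{3.4}
$$

A union bound over the $u_i$ then gives (3.3). Let $\mathcal G$ be generated by the round, the points $u_i$ and the lists. Thus $Z$ is independent of $\mathcal G$.

*Step 1: $Z$ is a positive combination of the test points.* Let

$$v_i=v(u_i),\qquad\bar v=\frac1M\sum_iv_i,\qquad\Sigma=\frac1M\sum_iv_iv_i^T.$$

Since $\|v_i\|^2=d$, we have $\mathbb E\|\Sigma-I\|_F^2\le d^2/M$ and $\mathbb E\|\bar v-z_0\|^2\le d/M$. The event

$$E_1=\Big\{\|\Sigma-I\|\le\tfrac12,\ \ \|\bar v-z_0\|\le\tfrac1{4\sqrt d}\Big\}$$

therefore fails with probability at most $20d^2/M=1/20$. On $E_1$, define

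$$w_i=1+\langle v_i,\Sigma^{-1}(Z-\bar v)\rangle,\qquad\text{so that}\qquad Z=\frac1M\sum_iw_iv_i.$$

Given $\mathcal G$, each $w_i$ is Gaussian with mean at least $1/2$ and variance at most $4\sigma^2d$. Let $E_2$ be the event that all $w_i$ are positive. Then

$$\mathbb P(E_1\setminus E_2)\le M\exp\big(-1/(32\sigma^2d)\big)=\tfrac1{20}.$$

*Step 2: a partition into few cells.* Say that $J_l$ *keeps* $u$ if $u\in S_j$ for every $j$ in $J_l$. Let $I_l$ be the set of indices $i$ for which $J_l$ is the first list that keeps $u_i$. Let $E_3$ be the event that every $u_i$ lying in $A^+$ is kept by some list. A list keeps a given point of $A^+$ with probability at least $a^m$. Hence

$$\mathbb P(E_3^c)\le M(1-a^m)^L\le Me^{-\Lambda}=\tfrac1{20}.$$

On $E_1$, put

$$
Z^l=\frac1M\sum_{i\in I_l}w_iv_i=b_l+P_l(Z-\bar v),
$$

where

$$
b_l=\frac1M\sum_{i\in I_l}v_i,\qquad P_l=\Big(\frac1M\sum_{i\in I_l}v_iv_i^T\Big)\Sigma^{-1}.
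$$

These coefficients are $\mathcal G$-measurable. We have $\|P_l\|\le3$, and the Cauchy–Schwarz inequality gives $\|b_l\|\le\|\Sigma\|^{1/2}\le\sqrt{3/2}$.

*Step 3: a short move along $Z^l$ barely changes the law of $Z$.* Condition on $\mathcal G$, assume $E_1$, and let $0\le\lambda\le m\tau$. Then $Z+\lambda Z^l$ is Gaussian. Its mean is within $2\lambda$ of $z_0$, and its covariance is $\sigma^2(I+\lambda P_l)(I+\lambda P_l)^T$.

The singular values $s_1,\dots,s_d$ of $I+\lambda P_l$ satisfy $|s_i-1|\le3\lambda\le1/2$. Hence $s_i^2-1-2\log s_i\le3(s_i-1)^2$. The relative entropy of the law of $Z+\lambda Z^l$ with respect to that of $Z$ is thus at most

$$\frac{2\lambda^2}{\sigma^2}+\frac12\sum_{i=1}^d\big(s_i^2-1-2\log s_i\big)\le\frac{2\lambda^2}{\sigma^2}+\frac{27}2d\lambda^2\le\frac{3\lambda^2}{\sigma^2}.$$

By Pinsker's inequality, the total variation distance between the two laws is at most $2m\tau/\sigma$.

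*Step 4: the moved points avoid the exceptional sets.* Let $\mathcal B_l$ be the set of $x\in X_0$ for which at least one of the following holds:

(i) no model in $J_l$ is accurate at $x$;

(ii) $\ell_{j,x}(u_i)>2\delta$ for some $j$ in $J_l$ and some test point $u_i\in S_j$.

This set is determined by $\mathcal G$. The point $x(Z)$ satisfies (i) with probability at most $\zeta+(1-a)^m$.

For (ii), condition on the models, the lists and the test points, and fix $j$ and $i$. Let $q=Q_A\{x:\ell_{j,x}(u_i)>2\delta\}$. The points $x_1,\dots,x_T,x(Z)$ are independent with law $Q_A$. So the probability that $u_i\in S_j$ and $\ell_{j,x(Z)}(u_i)>2\delta$ equals $q(1-q)^T\le1/T$. Hence $x(Z)$ satisfies (ii) with probability at most $mM/T$.

Let $E_4$ be the event that $x(Z+s\tau Z^l)\notin\mathcal B_l$ for all $l\le L$ and $s=0,\dots,m$. By Step 3, (3.1) and (3.2),

$$\mathbb P(E_1\setminus E_4)\le(m+1)L\Big(\zeta+(1-a)^m+\frac{mM}T+\frac{2m\tau}\sigma\Big)\le\frac4{20}.$$

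Thus $E_1\cap E_2\cap E_3\cap E_4$ has probability at least $13/20$.

*Step 5: proof of (3.4).* Assume that these four events occur and that all $u_i$ lie in $A^+$. Then $Z\in\mathcal K$, $Z^l\in\mathcal K\cup\{0\}$ and $\sum_lZ^l=Z$. In particular, $0\le\omega(Z^l)\le\omega(Z)$.

Fix $l$ and write $Z_s=Z+s\tau Z^l$. At each of the $m+1$ points $x(Z_0),\dots,x(Z_m)$, one of the $m$ models in $J_l$ is accurate. So some $j$ in $J_l$ is accurate at both $x(Z_s)$ and $x(Z_{s'})$ for some $s<s'$.

Let $\ell=\ell_{j,x(Z_{s'})}$. Every $u_i$ with $i\in I_l$ lies in $S_j$, and (ii) fails at $x(Z_{s'})$. Therefore $\ell(u_i)\le2\delta$ for $i\in I_l$. Since the weights are positive, $\tilde\ell(Z^l)\le2\delta\,\omega(Z^l)\le2\delta\,\omega(Z)$. It follows that

$$
\begin{aligned}
\tilde h(Z_{s'})-\delta\,\omega(Z_{s'})&\le\tilde\ell(Z_{s'})=\tilde\ell(Z_s)+(s'-s)\tau\,\tilde\ell(Z^l)\\
&\le\tilde h(Z_s)+\delta\,\omega(Z_s)+2(s'-s)\tau\delta\,\omega(Z).
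\end{aligned}
$$

The function $s\mapsto\tilde h(Z_s)$ is convex, and $(m+1)\tau\le1/2$. Hence

$$
\tilde h(Z+\tau Z^l)-\tilde h(Z)\le\frac{\tilde h(Z_{s'})-\tilde h(Z_s)}{s'-s}\le\big(2(1+m\tau)+2\tau\big)\delta\,\omega(Z)\le3\delta\,\omega(Z).
$$

The vectors $Z+\tau Z^l$ add up to $(L+\tau)Z$. By subadditivity,

$$(L+\tau)\tilde h(Z)\le\sum_{l=1}^L\tilde h(Z+\tau Z^l)\le L\tilde h(Z)+3L\delta\,\omega(Z).$$

Thus $h(x(Z))\le3L\delta/\tau=K\delta$. □

**Remark 3.1.** A list keeps a surviving point with probability at least $a^m$, and all its members fail at a regular point with probability at most $(1-a)^m$. The proof works because the second number is much smaller than the first. The factor $\sqrt n$ comes from Step 3.

**Theorem 3.1.** *Suppose that the models are convex and satisfy (A1) with $\alpha>1/2$ and $0<\delta\le R$. Let $0<\beta<1$. Then Algorithm 1.1, combined with bisection on $t$, returns with probability at least $1-\beta$ an $\varepsilon$-solution of (1.1) with*

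$$\varepsilon=(K+3)\delta\le C\delta\sqrt n\,\log^C(2n).$$

*The number of evaluations is at most $n^5\log^2(2R/\delta)$ times a polynomial in $\log(2n)$, $\log\log(4R/\delta)$ and $\log(1/\beta)$. The polynomial depends only on $\alpha$.*

*Proof.* Set

$$\nu=1+\Big\lceil\log_2\frac{2R}\delta\Big\rceil,\qquad\beta'=\frac\beta{2\nu},\qquad\theta=\frac\delta{2R},$$

$$D=\log(2\theta^{-n}),\qquad\bar r=\Big\lceil8M\Big(D+\log\frac1{\beta'}\Big)\Big\rceil.$$

Let $N$ be the least integer for which $\zeta\le\min\{1/T,\ \beta'/(3\bar r)\}$. We first show that a run of Algorithm 1.1 has the following two properties with conditional probability at least $1-2\beta'$:

(a) any returned point satisfies $h\le(K+2)\delta$;

(b) if $t\ge f^*$, a point is returned.

With probability at least $1-\bar r\zeta$, all points tested in Step 3 are regular. The medians are then within $\delta$ of $h$, which gives (a).

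Now let $t\ge f^*$. By (2.1), $h\le\delta$ on $Y_\theta$. If model $j$ is accurate at $y\in Y_\theta$, then $H_j(y)\le2\delta$, so $y\in S_j$. Hence $y$ can be removed only in a round in which it is irregular. The expected removed fraction of $Y_\theta$ is at most $\bar r\zeta$. By Markov's inequality, Step 5 reports failure with probability at most $2\bar r\zeta$.

It remains to bound the probability that all $\bar r$ rounds pass without a stop. In round $r$, let $e_r=\operatorname{vol}(A\setminus A^+)/\operatorname{vol}A$, and let $\chi_r$ be the indicator of $h(x_1)\le K\delta$. Put $\Delta_r=(e_r+\chi_r/M)/2$, with $\Delta_r=1$ if the round is not executed. Then $\Delta_r\in[0,1]$, and its conditional mean is at least $1/(4M)$ by Lemma 3.1. Since $e^{-s}\le1-s/2$ on $[0,1]$,

$$\mathbb E\exp\Big(-\sum_{r\le\bar r}\Delta_r\Big)\le e^{-\bar r/(8M)},\qquad\text{so}\qquad\mathbb P\Big(\sum_{r\le\bar r}\Delta_r\le D\Big)\le\beta'.$$

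Suppose that no round stops and that all tested points are regular. Then every $\chi_r$ is zero, and $\prod_r(1-e_r)\ge\theta^n/2$. This implies $\sum_r\Delta_r\le D$. The total exceptional probability is therefore at most $3\bar r\zeta+\beta'\le2\beta'$, as claimed.

Run the algorithm first with $t=R$, and set $[t_-,t_+]=[-R,R]$. Then run it $\nu-1$ times at the midpoint of the current interval. Move $t_+$ to the midpoint if a point is returned, and move $t_-$ there otherwise. With probability at least $1-\beta$, all runs satisfy (a) and (b). Then $t_-\le f^*$ throughout, and finally $t_+\le f^*+\delta$. The last returned point is a $(K+3)\delta$-solution. At most $\nu\bar rNT$ evaluations are used, and (3.2) gives the stated bound. □

### 3.2. Bounded mean overestimation

Under (A2), the loss in accuracy does not depend on the dimension. We use a center-of-gravity method with soft cuts. Querying the centroid of a log-concave weight, and reducing weights instead of deleting points, follows Paes Leme, Podimata and Schneider [10]. Their linear update needs bounded subgradients. The following inequality allows subgradients of any size.

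**Lemma 3.2.** *If $U$ is a log-concave real random variable with mean zero and $c>0$, then*

$$\mathbb E\exp(-[c+U]_+)\le1-c+ec^2.$$

*Proof.* Let $V=[c+U]_+$ and $G(s)=\mathbb P(V>s)$ for $s\ge0$. Grünbaum's inequality states that $\mathbb P(U\ge0)\ge1/e$; see [7]. Hence $G(0)\ge1/e$. The function $G$ is log-concave, so $G(0)G(s+s')\le G(s)G(s')$. Integrating over $s,s'\ge0$ gives $\mathbb EV^2\le2e(\mathbb EV)^2$.

By Jensen's inequality, $\lambda=c/\mathbb EV\le1$. Therefore

$$\mathbb Ee^{-V}\le\mathbb Ee^{-\lambda V}\le1-c+\tfrac12\lambda^2\,\mathbb EV^2\le1-c+ec^2.\qquad\square$$

For $4\delta+\mu/\alpha<\varepsilon\le2R$, set

$$
\kappa=1-\frac{\mu}{\alpha(\varepsilon-4\delta)},\qquad\eta=\frac\kappa2(\varepsilon-4\delta),\qquad\Gamma=\varepsilon-4\delta-\eta,
$$

$$
c=\frac\kappa{4e},\qquad k_0=\Big\lceil\frac{88n}{\alpha\kappa^2}\log\frac{2R}\eta\Big\rceil.
$$

**Algorithm 3.1: Soft cuts.**

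Start with the weight $W\equiv1$ on $X_0$, and repeat the following steps $k_0$ times.

1. Let $x$ be the centroid of $W$. Evaluate $N$ new models at $x$, and let $\bar g_i$ be the median of their $i$-th components.
2. Choose $i\ge1$ with $\bar g_i>\varepsilon-\delta$. If there is none, set $i=0$ and record the pair $(x,\bar g_0)$.
3. Evaluate the $i$-th component $H$ of one more new model at $x$, obtaining a subgradient $b$. If $H(x)\ge\bar g_i-2\delta$, multiply $W(y)$ by
$$\exp\Big(-\frac c\Gamma\big[\Gamma+\langle b,y-x\rangle\big]_+\Big).$$

**Theorem 3.2.** *Suppose that the models are convex and satisfy (A1) with $\alpha>1/2$ and (A2). Let $4\delta+\mu/\alpha<\varepsilon\le2R$ and $0<\beta<1$, and put*

$$\bar k=k_0\lceil\log_2(2/\beta)\rceil,\qquad N=\big\lceil2(2\alpha-1)^{-2}\log(2\bar k/\beta)\big\rceil.$$

*Run Algorithm 3.1 $\lceil\log_2(2/\beta)\rceil$ times, and return the recorded point with the least $\bar g_0$. This uses $\bar k(N+1)$ evaluations and gives an $\varepsilon$-solution with probability at least $1-\beta$.*

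*Proof.* Call an iteration *decisive* if one of its medians has error greater than $\delta$, or if it records a point with $\bar g_0\le f^*+\varepsilon-\delta$. With probability at least $1-\beta/2$, all medians in all runs have error at most $\delta$. In that case one decisive iteration makes the output an $\varepsilon$-solution. It therefore suffices to show that each run contains a decisive iteration with conditional probability at least $1/2$.

Let $k_*\le k_0$ be the number of iterations of a run before its first decisive one, with $k_*=k_0$ if there is none. Whether an iteration is among these $k_*$ is determined before the model of its Step 3 is drawn. Let $Y=Y_{\eta/(2R)}$. In each of these iterations, (2.1) gives

$$g_i(y)-\bar g_i\le\eta-\varepsilon+\delta\qquad\text{for all }y\in Y,$$

both when $i=0$ and when $i\ge1$. If the weight is updated, then for $y\in Y$,

$$\Gamma+\langle b,y-x\rangle\le\Gamma+H(y)-\bar g_i+2\delta\le H(y)-g_i(y)-\delta. \tag{3.5}$$

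Let $\mathcal E$ be the sum, over these iterations, of the average of $[H-g_i-\delta]_+$ on $Y$. Let $k_1$ be the number of updates among them. An accurate model always causes an update. Thus (A1) and (A2) give

$$\mathbb Ek_1\ge\alpha\,\mathbb Ek_*,\qquad\mathbb E\,\mathcal E\le\mu\,\mathbb Ek_*.$$

The weight remains log-concave. By Lemma 3.2, each update multiplies $\int W$ by at most $e^{-c(1-ec)}$. After $k_*$ iterations, (3.5) and Jensen's inequality on $Y$ give

$$\Big(\frac\eta{2R}\Big)^ne^{-c\mathcal E/\Gamma}\le\frac{\int W}{\operatorname{vol}X_0}\le e^{-c(1-ec)k_1}.$$

Taking logarithms and expectations, we obtain

$$\Big((1-ec)\alpha-\frac\mu\Gamma\Big)\mathbb Ek_*\le\frac nc\log\frac{2R}\eta.$$

Here $\mu/\Gamma=\alpha(1-\kappa)/(1-\kappa/2)\le\alpha(1-\kappa/2)$, so the coefficient on the left is at least $\alpha\kappa/4$. Since $16e<44$, we get $\mathbb Ek_*\le k_0/2$. Hence $\mathbb P(k_*=k_0)\le1/2$. □

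**Remark 3.2.** For $\varepsilon\ge2(4\delta+\mu/\alpha)$, we have $k_0=O(n\log(4R/\varepsilon))$. This is the optimal order for exact first-order information [9].

## 4. Lower Bounds

In this section $p=0$, $\alpha\in(1/2,1)$, $\gamma=1-\alpha$ and $\delta>0$. Methods may be randomized and may use unlimited computation, but they learn about the models only through evaluations. The bounds therefore cover any model-based method whose subproblems are solved by first-order evaluations.

As in [11, 13], we hide the minimizer in a random direction. The additional task is to make the observed functions convex and accurate at every point with the required probability.

**Proposition 4.1.** *Let $0<\rho\le S$ and $0<q<q'\le3/4$. Suppose that a binomial variable with parameters $(n,q)$ is at most $q'n$ with probability at least $1/2$. There is a family of convex objectives $f$ on $X_0=[-S,S]^n$, with $|f|\le3S^2/\rho$, each having convex models $F_1,\dots,F_n$, such that the following hold.*

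(a) *For every $x\in X_0$, we have $|F_i(x)-f(x)|\le z_i+r_i(x)$. Here $z_i\in\{0,S\}$, at most $q'n$ of the $z_i$ are nonzero, and $\frac1n\sum_ir_i(x)^2\le36\rho^2$.*

(b) *For every method that evaluates these models at no more than $Q$ points, there is an $f$ in the family for which the output $x$ satisfies*

$$\mathbb P\big(f(x)-f^*<qS-4\rho\big)\le2(Q+1)\exp(-2n\rho^2/S^2).$$

*Proof.* In this proof, inner products, norms and distances are normalized: $\langle x,y\rangle=\frac1n\sum_ix_iy_i$. Let the $z_i$ be independent, equal to $S$ with probability $q$ and to $0$ otherwise. Put $u_i=z_i-qS$, so that $u\in X_0$. The family is indexed by those $u$ for which at most $q'n$ of the $z_i$ are nonzero. These have total probability at least $1/2$, and they satisfy $\|u\|\ge qS/2$.

Let $\mathcal C$ be the convex hull of $u$ and the ball $\{\|x\|\le\rho\}$. Define

$$\ell(x)=-qS\frac{\langle x,u\rangle}{\|u\|^2},\qquad W(x)=S\Big(\frac{3\operatorname{dist}(x,\mathcal C)}\rho-1\Big),$$

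$$f=\max\{\ell,W\},\qquad F_i(x)=\max\{x_i,W(x)\}.$$

Evaluations return the subgradient of least norm. Note that $|\ell(x)|\le2\|x\|\le2S$ on $X_0$, and that $f^*\le f(u)=-qS$.

(a) If $\operatorname{dist}(x,\mathcal C)\ge\rho$, then $W(x)\ge2S$, and $F_i(x)=f(x)$. Otherwise $x=su+b$ with $s\in[0,1]$ and $\|b\|\le2\rho$. Then

$$|F_i(x)-f(x)|\le|x_i-\ell(x)|=|sz_i+b_i-\ell(b)|\le z_i+|b_i|+4\rho.$$

Take $r_i=|b_i|+4\rho$.

(b) Call $x\ne0$ *revealing* if $\langle x,u\rangle\ge\rho\|x\|$. By Hoeffding's inequality, a fixed point is revealing with probability at most $\exp(-2n\rho^2/S^2)$.

In a neighborhood of any point that is not revealing, $\operatorname{dist}(\cdot,\mathcal C)=[\|\cdot\|-\rho]_+$. At such a point $x$, the evaluations agree with those of reference models in which $\mathcal C$ is replaced by the ball. Also $f(x)\ge-4\rho$, because $\ell(x)\ge-4\rho$ if $\|x\|\le2\rho$, and $W(x)\ge2S$ otherwise.

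Run the method on the reference models. Its query points and its output are independent of $u$. If none of these $Q+1$ points is revealing, the run on the true models is identical, and the output has gap at least $qS-4\rho$. A union bound, followed by conditioning on membership in the family, proves (b). □

**Theorem 4.1.** *The following statements hold for independent, identically distributed convex models satisfying (A1) and (A2).*

(a) *Let $\delta\le\varepsilon\le\mu/5$. For every method using at most $Q$ evaluations, there is a problem with $R\le C\varepsilon^2/\delta$ on which it finds an $\varepsilon$-solution with probability at most*

$$2(Q+1)\exp\Big(-\frac{\gamma^3n\delta^2}{2592\,\varepsilon^2}\Big).$$

(b) *Let $0<\varepsilon<\mu/\alpha$. There are $c_0>0$ and $R$, independent of $n$, such that for all large $n$ every method using at most $Q$ evaluations succeeds with probability at most $2(Q+1)e^{-c_0n}$ on some problem.*

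*Proof.* (a) Apply Proposition 4.1 with

$$q=\gamma/4,\qquad q'=\gamma/2,\qquad S=8\varepsilon/\gamma,\qquad\rho=\delta\sqrt\gamma/9.$$

The binomial condition follows from Markov's inequality. Draw each model uniformly from $F_1,\dots,F_n$. At any point, it is inaccurate with probability at most $q'+36\rho^2/\delta^2<\gamma$. Its mean absolute error is at most $q'S+6\rho\le5\varepsilon\le\mu$. Finally, $qS-4\rho>\varepsilon$.

(b) Choose $\alpha'\in(\alpha,1)$ and $\varepsilon'$ with $\varepsilon<\varepsilon'<\mu/\alpha'$. Choose a small $q$, set $S=\varepsilon'/q$, and then choose $q'>q$ close to $q$ and $\rho$ small, so that

$$\alpha'\big(1-q'-36\rho^2/\delta^2\big)\ge\alpha,\qquad\alpha'(q'S+6\rho)\le\mu,\qquad qS-4\rho>\varepsilon.$$

The binomial condition holds for large $n$. With probability $\alpha'$, draw the model uniformly from $F_1,\dots,F_n$. Otherwise use the constant $-S$, which lies below $f$ and gives no information. Then (A1) and (A2) hold, and Proposition 4.1 applies. □

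Together, the bounds determine the accuracy limit.

**Corollary 4.1.** *Fix $\alpha\in(1/2,1)$. Consider convex models satisfying (A1) and (A2), with $0<\delta\le R$ and $0\le\mu\le\infty$. Require success with probability $2/3$ after a number of evaluations polynomial in $n$ and $\log(2R/\delta)$. Then the accuracy*

$$C\big(\delta+\min\{\mu,\ \delta\sqrt n\log^C(2n)\}\big)$$

*can be guaranteed. For large $n$, the accuracy*

$$\tfrac1{10}\big(\delta+\min\{\mu,\ \delta\sqrt n/\log n\}\big)$$

*cannot be guaranteed.*

*Proof.* The first claim follows from Theorems 3.1 and 3.2, since every point is a $2R$-solution. Let $\varepsilon$ be the second accuracy. If $\varepsilon<\delta$, take $f(x)=\pm\delta x_1$ on $[-1,1]^n$ and let every model be zero. No point is an $\varepsilon$-solution of both problems. Otherwise $\delta\le\varepsilon\le\min\{\mu/5,\delta\sqrt n/\log n\}$. Theorem 4.1(a) then requires $\exp(\Omega(\log^2n))$ evaluations on problems with $R/\delta\le Cn$. □

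Algorithm 1.1 evaluates each model at many points chosen after the model is drawn. Call a method *single-point* if it evaluates model $k$ only at one $\mathcal F^{k-1}$-measurable point. Classical stochastic approximation and Algorithm 3.1 are of this type. Such methods cannot match Theorem 3.1.

**Theorem 4.2.** *Let $\varepsilon\ge2\delta$. For every single-point method using at most $Q$ evaluations, there is a problem with $R\le C\varepsilon^2/\delta$, with convex models satisfying (A1), on which it finds an $\varepsilon$-solution with probability at most*

$$2(Q+1)\exp\Big(-\frac{\gamma^3n\delta}{2048\,\varepsilon}\Big).$$

*The law of each model depends on the point at which it will be evaluated.*

*Proof.* We return to the usual Euclidean norm. Put $P^2=\gamma n\delta/(64\varepsilon)\le\gamma n/128$. After scaling the function values, we may assume that $\varepsilon=P^2/2$ and $\delta=32P^4/(\gamma n)$.

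Let $q=\gamma/8$ and $X_0=[-1/q,1/q]^n$. Let the $u_i$ be independent, equal to $1/q-1$ with probability $q$ and to $-1$ otherwise. With probability at least $1/2$, at most $\gamma n/4$ coordinates differ from $-1$. We use only such $u$, and they satisfy $\|u\|^2\ge7n/8$.

Set $\varrho^2=\|u\|^2+2P^2$ and $\psi(y)=[\varrho-\|y-u\|]_+$. Define

$$f(y)=\tfrac12\big(\|y\|^2-\psi(y)^2\big)=\sup_{\|w-u\|\ge\varrho}\big(\langle w,y\rangle-\tfrac12\|w\|^2\big).$$

This function is convex, $f(u)=-P^2$, and $|f|\le Cn\le C\varepsilon^2/\delta$ on $X_0$.

Call $x$ *revealing* if $\langle x,u\rangle>P\|x\|$. For fixed $x$, this has probability at most $\exp(-2q^2P^2)$, which is the exponential in the statement. If $x$ is not revealing and $D=\|x-u\|$, then

$$\varrho^2-D^2\le2P^2+2P\|x\|-\|x\|^2\le3P^2.$$

Consequently,

$$2D\psi(x)\le3P^2,\qquad\psi(x)^2\le11P^4/n, \tag{4.1}$$

and $\psi$ vanishes near $x$ when $\|x\|\ge3P$. In particular $f(x)>-P^2/2$, so $x$ is not an $\varepsilon$-solution.

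If the query $x$ is revealing or $\|x\|\ge3P$, let the model be $f$. Otherwise draw $i$ uniformly and use $\max\{f,\ell\}$, where

$$\ell(y)=\tfrac12\|x\|^2+\langle x,y-x\rangle+3P^2(y_i-x_i).$$

Since $\ell(x)\ge f(x)$, the evaluation may return $\ell(x)$ and $\nabla\ell$. The answers at points that are not revealing then do not depend on $u$. The argument of Proposition 4.1(b) gives the claimed bound.

It remains to verify (A1) for these models. Fix $y$ and write $y-x=s(u-x)+b$ with $b\perp u-x$. Then $\psi(y)\le[\psi(x)+sD]_+$, and

$$\ell(y)-f(y)=\Big(3P^2b_i-\tfrac12\|b\|^2\Big)+\Big(3P^2s(u_i-x_i)+\tfrac12\psi(y)^2-\tfrac12s^2D^2\Big). \tag{4.2}$$

Outside a fraction $\gamma/4+36P^2/n+\gamma/4<\gamma$ of the indices, we have

$$u_i=-1,\qquad|x_i|\le\tfrac12,\qquad b_i^2\le4\|b\|^2/(\gamma n).$$

For these indices, the first bracket in (4.2) is at most $18P^4/(\gamma n)$. If $s\ge0$, then (4.1) bounds the second bracket by $\psi(x)^2/2$. If $s<0$, we use $D^2\ge(\|u\|-3P)^2\ge n/2$ to bound it by

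$$\tfrac92P^2|s|-\tfrac12s^2D^2+\tfrac12\psi(x)^2\le26P^4/n.$$

As $\gamma<1/2$, the sum is at most $\delta$ in both cases. □

## 5. Stochastic Noise in Different Settings

### 5.1. Unbiased stochastic noise

Let $g_i(x)=\mathbb E[G_i(x,\xi)]$ for $i=0,\dots,p$, where each $G_i(\cdot,\xi)$ is convex. Suppose only that the values have bounded variance:

$$\sum_{i=0}^p\operatorname{Var}G_i(x,\xi)\le V\qquad\text{for each }x\in X_0. \tag{5.1}$$

**Corollary 5.1.** *Assume (5.1), let $0<\varepsilon\le R$, and put $D=n\log(4R/\varepsilon)$. An $\varepsilon$-solution can be found with probability $2/3$ from $O\big((1+V/\varepsilon^2)D\log(2D)\big)$ independent samples, each evaluated at one point.*

*Proof.* Let each model be the average of $1+\lceil100V/\varepsilon^2\rceil$ samples. By Chebyshev's inequality, (A1) holds with $\delta=\varepsilon/5$ and $\alpha=3/4$. Since $[s-\delta]_+\le s^2/(4\delta)$, (A2) holds with $\mu=\varepsilon/80$. Apply Theorem 3.2. □

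Marsden, O'Carroll, Sidford and Zhang [8] obtain a rate of this form when the gradient noise is bounded in every direction with high probability. Corollary 5.1 needs no assumption on the subgradients.

### 5.2. Biased stochastic noise

Consider the failure model of [15, Section 4.2], with independent convex realizations. At $x$, the objective is computed within $\delta$ except with probability $\gamma_f(x)$. The constraints are computed within $\delta$ except with probability $\gamma_g(x)$. Then (A1) holds with

$$\alpha=1-\sup_{x\in X_0}\big(\gamma_f(x)+\gamma_g(x)\big).$$

For $\alpha\in(1/2,1)$, Corollary 4.1 shows that the tolerance $\delta$ is amplified by $\sqrt n$ in the worst case, up to logarithms. If a failed value exceeds the true one by at most $V$, then (A2) holds with $\mu=(1-\alpha)V$. Theorem 3.2 then applies, however negative the failed values are.

When the tolerance can be reduced, we obtain almost sure convergence with a fixed probability of accuracy.

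**Corollary 5.2.** *Fix $\alpha>1/2$, and suppose that convex models satisfying (A1) can be drawn for every requested $\delta>0$. Let $x^j$ be the output in Theorem 3.1 for $\delta=2^{-j}R$ and $\beta=2^{-j}$, or any point of $X_0$ if there is no output. Then, almost surely, every cluster point of $\{x^j\}$ solves (1.1).*

*Proof.* By the Borel–Cantelli lemma, almost surely $x^j$ is a $(K+3)2^{-j}R$-solution for all large $j$. The functions $g_i$ are continuous on $X_0$. □

The condition $\alpha>1/2$ cannot be weakened. A model equal to $Rx_1$ or $-Rx_1$ with equal probabilities satisfies (A1) on $[-1,1]^n$, with $\alpha=1/2$ and $\delta=0$, for both objectives $\pm Rx_1$.

## 6. Conclusion

Convex models that are accurate at each point with a fixed probability above $1/2$ suffice for constrained convex programming. With polynomially many evaluations, their tolerance $\delta$ becomes an error of order $\sqrt n\,\delta$, up to logarithms, and this loss is unavoidable. A bound on the mean overestimation removes the dependence of the error on the dimension. Without that bound, single-point methods can lose a factor of nearly $n$.

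Algorithm 1.1 computes volumes and moments of nonconvex sets, so Theorem 3.1 is a result on oracle complexity. Whether its accuracy can also be reached in polynomial running time remains open, as does the exact power of $\log n$.
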